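# Which martingale difference hypotheses can be tested without a mixing rate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of the martingale difference hypothesis usually replace the infinite past by one lag, or a few lags, at a time. This article determines which of the resulting hypotheses can be tested when the series is only assumed to be stationary and ergodic with finite variance. For an arbitrary family of lag sets, a consistent test exists if and only if the family satisfies a simple recurrence condition. The full hypothesis satisfies it. The pairwise hypothesis and all others of finite order do not, and they remain untestable among binary $\beta$-mixing series when no mixing rate is prescribed. For every family we find the minimax rate for detecting a violation at a fixed lag set, with a bounded third moment under the null, against bounded, weakly dependent and possibly nonstationary alternatives. The rate is the square root of the van der Corput constant of an explicit set of integers, and sample martingale difference divergence attains it. Finally, for violations that involve $d$ lags, we find how many lags the null must restrict jointly. A consistent test needs exactly $2d+1$. For bounded series and statistics with a fixed number of lags, the wild bootstrap needs exactly $4d+3$ under strong mixing, and no finite number suffices under ergodicity alone.

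*Keywords*: Conditional mean independence, Martingale difference hypothesis, Testability, Van der Corput sets, Wild bootstrap.

## 1 Introduction

A stationary time series $\{X_t\}$ with mean $\mu$ satisfies the martingale difference hypothesis (MDH) when its history is of no use in forecasting its level, that is, when
$$E(X_t\mid X_{t-1},X_{t-2},\dots)=\mu\quad\text{a.s.}\tag{1}$$
Conditioning on an infinite past is awkward, and most tests examine a weaker statement. The usual choice is the pairwise hypothesis
$$E(X_t\mid X_{t-j})=\mu\quad\text{a.s., for every }j\ge1.\tag{2}$$
This paper asks which weakenings of (1) can be tested, and how well. It turns out that (2) is the harder of the two hypotheses. Under stationarity, ergodicity and finite variance, (1) has a consistent test and (2) has none.

### Relaxing the Martingale Difference Hypothesis

Hong (1999) examines (2) through a derivative of the generalized spectral density, and Escanciano and Velasco (2006) through the generalized spectral distribution. Wang, Zhu and Shao (2022) and Rolla (2023) sum the martingale difference divergence (MDD) of Shao and Zhang (2014) over lags. Domínguez and Lobato (2003) condition on a fixed number of lags jointly. A test that uses the whole past was given by de Jong (1996). Chang, Jiang and Shao (2023) question the practical benefit of such tests and deliberately relax the null to a pairwise one.

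The null distributions of the pairwise tests are derived from more than (2). Hong (1999) and Rolla (2023) assume independence. Escanciano and Velasco (2006) and Wang et al. (2022) use the full MDH. Chang et al. (2023) prescribe a mixing rate.

Our starting point is Rolla (2023), who adopts (2) as the null and remarks that his theory requires a mixing condition while that of two competing tests does not. We ask how much of (1) must be assumed in order to do without a mixing rate. The difficulty is that (2) permits predictability that changes slowly and averages to zero.

### Testability in general

The ergodic theorem has no general rate (Krengel, 1978), so a moment restriction need not be testable. Dembo and Peres (1994) study testability for independent data, and Nobel (2006) gives sufficient conditions for ergodic data. The closest work is Ryabko (2012). For finite alphabets, he characterizes the hypotheses that have a consistent test with a level guaranteed at every sample size, by a condition on the ergodic decompositions of their limit points. That criterion is abstract and gives no rates. Ours can be read off the lags, and it also covers tests whose level is only asymptotic and pointwise.

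We borrow several ideas:

- Defeating a given test in stages is a classical device; see Ornstein and Weiss (1990).
- Van der Corput sets were introduced in number theory by Kamae and Mendès France (1978).
- Tail bounds under limited independence are due to Schmidt, Siegel and Srinivasan (1995), and Bun and Steinke (2015) show that they are sharp. Austrin and Håstad (2011) combine duality with hypercontractivity to construct laws with limited independence.
- The failure of the central limit theorem under limited independence is studied by Bradley (1989, 2007) and Bradley and Pruss (2009).

### Testing the relaxed hypotheses

Section 2 attaches a set of integers, the return set, to each restriction that a hypothesis imposes. Section 3 shows that return sets decide whether a consistent test exists (Theorems 1 and 2). They also determine the optimal detection rate against the weakly dependent alternatives defined there (Theorem 3).

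Theorems 4 and 5 treat the hypothesis $H_k$ that no $k$ lags jointly help to predict $X_t$. The table summarizes the results for bounded series and a violation at a fixed set of $d$ lags.

| Order $k$ of the null | Case $d=1$ | What is possible |
|---|---|---|
| $d\le k\le 2d$ | $1,2$ | No consistent test has asymptotic level below one, even under $\beta$-mixing. |
| $2d+1\le k\le 4d+2$ | $3,\dots,6$ | Root-$n$ tests exist, but the wild bootstrap can fail under $\beta$-mixing. |
| $4d+3\le k<\infty$ | $7,8,\dots$ | The wild bootstrap is consistent under strong mixing, but can fail under ergodicity. |
| $k=\infty$ | $\infty$ | The wild bootstrap is consistent under ergodicity. |

The positive statements about the full MDH are known in substance and are included for comparison. Section 4 gives examples, and the proofs are in the Technical Appendix.

## 2 Lag Families and their Return Sets

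A *lag set* is a finite set $B$ of positive integers. We write $X_{t-B}=(X_{t-j})_{j\in B}$ and $B_0=B\cup\{0\}$. A *lag family* $\mathcal S$ is a collection of lag sets that is closed under taking subsets and has a nonempty member. It defines the hypothesis
$$H(\mathcal S):\qquad E(X_t\mid X_{t-B})=\mu\quad\text{a.s., for every }B\in\mathcal S.\tag{3}$$
The family of all lag sets with at most $k$ elements gives $H_k$. Thus $H_1$ is (2), and $H_\infty$ is (1) by martingale convergence.

Fix a nonempty $F\in\mathcal S$, and put $d=|F|$ and $q=\max F$. To check the restriction attached to $F$, one averages scores of the form $Y_t=(X_t-\mu)\Psi(X_{t-F})$. The product $Y_tY_{t-h}$ equals $X_t-\mu$ times a function of the lags in $F\cup(h+F_0)$. Hence $H(\mathcal S)$ makes square integrable scores uncorrelated at every lag in the *return set*
$$R_F=\{h>q:\ F\cup(h+F_0)\in\mathcal S\}.\tag{4}$$

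For a probability measure $\nu$ on the circle $(-\pi,\pi]$, let $\hat\nu(h)=\int e^{ih\omega}\nu(d\omega)$. The *van der Corput constant* of a set $R$ of positive integers is
$$\delta_n(R)=\max\big\{\nu(\{0\}):\ \hat\nu(h)=0\text{ for all }h\in R\cap[1,n]\big\}.\tag{5}$$
The maximum is attained by weak compactness, and $\nu$ may be taken symmetric. The uniform measure on $n+1$ equally spaced points shows that $\delta_n(R)\ge1/(n+1)$.

Again by compactness, $\delta_n(R)$ decreases to the largest atom at zero of a measure with $\hat\nu=0$ on all of $R$. We call $R$ a *van der Corput set* if this limit is zero. This is one of the standard equivalent definitions (Montgomery, 1994, Chapter 2).

Suppose that $m$ distinct integers $s_1,\dots,s_m$ have all their positive differences in $R\cap[1,n]$. Then $m^2\nu(\{0\})\le\int|\sum_le^{is_l\omega}|^2d\nu=m$ for every $\nu$ in (5), and so
$$\delta_n(R)\le1/m.\tag{6}$$

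### Using martingale difference divergence to measure a violation

For $z\in\mathbb R^d$, let $\Phi(z)$ be the function $v\mapsto e^{i\langle v,z\rangle}-1$. We regard it as an element of the real Hilbert space of complex functions that are square integrable for $dv/(c_d|v|^{d+1})$, where $c_d=\pi^{(d+1)/2}/\Gamma((d+1)/2)$. Lemma 1 of Székely, Rizzo and Bakirov (2007) gives
$$\langle\Phi(z),\Phi(z')\rangle=|z|+|z'|-|z-z'|.$$

The sample is $X_1,\dots,X_n$ with $n\ge2q$. We put $N=n-q$, and a bar denotes an average over $t=q+1,\dots,n$. The MDD at $F$ and its estimator are
$$MDD_F=\big\|E[(X_t-\mu)\Phi(X_{t-F})]\big\|,\qquad \widehat{MDD}_F=\Big\|\frac1N\sum_{t=q+1}^n(X_t-\bar X)\Phi(X_{t-F})\Big\|.\tag{7}$$
In closed form,
$$\widehat{MDD}{}_F^2=-N^{-2}\sum_{s,t}(X_s-\bar X)(X_t-\bar X)|X_{s-F}-X_{t-F}|.$$
By uniqueness of Fourier transforms, $MDD_F=0$ if and only if $E(X_t\mid X_{t-F})=\mu$. For $F=\{j\}$ we recover the lag-$j$ divergence of Rolla (2023).

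### Series with time-varying predictability

All our lower bounds come from one model, whose series are *binary*, meaning that they take the values $\pm1$. Let $\{G_t\}$ be a sequence in $[-1,1]$, which may be random. Independently of it, take three independent i.i.d. sequences: fair signs $\varepsilon_t$, uniform variables $V_t$ on $[-1,1]$, and Bernoulli variables $b_t$ with mean $1/(q+1)$.

Call $t$ *marked* if $b_t=1$ and $b_{t-1}=\dots=b_{t-q}=0$. Marked times are more than $q$ apart, and each time is marked with probability $\kappa\ge1/(e(q+1))$. Put $\eta_t=\operatorname{sign}(G_t-V_t)$, which has conditional mean $G_t$. The series *driven by* $G$ is
$$X_t=\begin{cases}\eta_t\prod_{j\in F}\varepsilon_{t-j},&t\text{ marked},\\ \varepsilon_t,&\text{otherwise.}\end{cases}\tag{8}$$
Given $G$, this series is $q$-dependent. We write $Q_\theta$ for its law when $G_t\equiv\theta\in[0,1]$. This law is stationary, and its $MDD_F$ is a positive constant times $\theta$ (Lemma 9). For $F=\{1\}$ its first autocorrelation is $\theta/4$.

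## 3 Testing a Lag Hypothesis

A test is a sequence of measurable functions $\phi_n(X_1,\dots,X_n)\in[0,1]$, with rejection probability $E\phi_n$. It is *consistent* against a series if $E\phi_n\to1$. It has *level* $\tau$ over a class, at sample size $n$, if $E\phi_n\le\tau$ throughout the class. The coefficients $\alpha(j)$ and $\beta(j)$ of strong mixing and $\beta$-mixing are as in Bradley (2005). Our first two theorems use the following assumptions:

1. $\{X_t\}$ is strictly stationary and ergodic.
2. $EX_t^2<\infty$.

We begin with tests directed at one lag set. Call a stationary binary series an *$F$-alternative* if $EX_t=0$ and $E[X_t\prod_{j\in F}X_{t-j}]\ne0$. Every such series has $MDD_F>0$.

**Theorem 1.** *Let $\mathcal S$ be a lag family, let $F\in\mathcal S$ be nonempty, and put $\delta_n=\delta_n(R_F)$.*

*(a) Suppose that $R_F$ is a van der Corput set, and reject when $\widehat{MDD}_F>\delta_n^{1/5}$. Under Assumptions 1 and 2, the rejection probability tends to zero if $H(\mathcal S)$ holds and to one if $MDD_F>0$.*

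*(b) Suppose that $R_F$ is not a van der Corput set. Let $\phi_n$ be any test that is consistent against all ergodic $F$-alternatives. Then $\limsup_nE\phi_n=1$ for some stationary ergodic binary series in which $X_t$ is independent of $X_{t-B}$ for every $B\in\mathcal S$.*

*(c) If $R_F$ is empty, it suffices in (b) that the test be consistent against all geometrically $\beta$-mixing $F$-alternatives, and the null series can be chosen $\beta$-mixing.*

When every violation must be detected, the criterion becomes elementary.

**Theorem 2.** *For a lag family $\mathcal S$, the following are equivalent.*

*(i) $R_F$ is nonempty for every nonempty $F\in\mathcal S$.*

*(ii) There is a test such that, under Assumptions 1 and 2, $E\phi_n\to0$ when $H(\mathcal S)$ holds and $E\phi_n\to1$ when it fails.*

*(iii) There is a test such that, for every stationary binary $\beta$-mixing series, $\limsup_nE\phi_n<1$ when $H(\mathcal S)$ holds and $E\phi_n\to1$ when it fails.*

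*(iv) For every nonempty $F\in\mathcal S$ there are integers $0=s_0<s_1<\cdots$ with the following property. Under $H(\mathcal S)$, for every bounded $\Psi$, the scores $\dots,Y_{t-s_2},Y_{t-s_1},Y_{t-s_0}$ form a martingale difference sequence.*

A lag hypothesis is therefore testable exactly when it makes each of its scores a martingale difference along some infinite set of times. If the members of $\mathcal S$ have bounded size, a largest member has an empty return set. So no hypothesis of finite order is testable.

In the pairwise case, the null series of Theorem 1(c) is pairwise independent and the alternatives are autocorrelated. The conclusion thus extends to the white noise hypothesis and to the pairwise independence examined by Fokianos and Pitsillou (2017).

We turn to rates. Fix $A\ge q$. Let $\mathcal A_n(\epsilon)$ be the class of laws of $(X_1,\dots,X_n)$ with $|X_t|\le1$, constant mean $\mu$, $\sum_{j\ge1}\alpha(j)\le A$, and
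$$\Big\|\frac1N\sum_{t=q+1}^nE[(X_t-\mu)\Phi(X_{t-F})]\Big\|\ge\epsilon.\tag{9}$$
As in Chang et al. (2023), stationarity is not required and the violation is averaged over the sample. For a stationary series the left side of (9) is $MDD_F$. From now on, $C$ denotes constants that depend at most on $F$ and $A$.

**Theorem 3.** *Let $\mathcal S$, $F$ and $\delta_n$ be as in Theorem 1, and fix $\tau\in(0,1)$.*

*(a) For a suitable $C$, the test that rejects when $\widehat{MDD}_F>C\sqrt{\delta_n}/\tau$ has level $\tau$ over all stationary series that satisfy $H(\mathcal S)$ and $E|X_t|^3\le1$. If $\epsilon_n/\sqrt{\delta_n}\to\infty$, its power tends to one uniformly over $\mathcal A_n(\epsilon_n)$.*

*(b) If $\epsilon_n/\sqrt{\delta_n}\to0$, there is a stationary ergodic binary law $P$ satisfying $H(\mathcal S)$ such that every test obeys*
$$\liminf_n\ \inf_{Q\in\mathcal A_n(\epsilon_n)}E_Q\phi_n\ \le\ \limsup_nE_P\phi_n.$$

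Thus $\sqrt{\delta_n(R_F)}$ is the minimax rate, whether the level is required at each sample size or only in the limit for each null series.

### Hypotheses of finite order

For $H_k$ we obtain lower bounds against the stationary laws $Q_\theta$, together with the dependence of the rate on the level. When $k\ge2d+1$, put
$$\Lambda=\min\Big\{m\,\tau^{-1/m}:\ m\text{ an integer},\ 1\le m\le\frac{k+1}{2d+2}\Big\}.$$

**Theorem 4.** *Let $d\le k\le\infty$, $n\ge2q$ and $0<\tau\le1/16$.*

*(a) Let $k\le2d$. Every test with level $\tau$ over the stationary, binary, geometrically $\beta$-mixing series that satisfy $H_k$ has power at most $(1+\theta)\tau$ against $Q_\theta$.*

*(b) Let $k\ge2d+1$. For a suitable $C$, the test that rejects when $\widehat{MDD}_F>C\sqrt{\Lambda/n}$ has level $\tau$ over all stationary series that satisfy $H_k$ and $|X_t|\le1$. Its power is at least $0.9$ throughout $\mathcal A_n(2C\sqrt{\Lambda/n})$.*

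*(c) Let $k\ge2d+1$. Every test with level $\tau$ over the stationary, binary, finitely dependent series that satisfy $H_k$ has power at most $1/2$ against $Q_\theta$ whenever $\theta\le\min\{1,\frac1{50}\sqrt{\Lambda/n}\}$.*

For example, a test of (2) with a guaranteed level of 5% has power at most 10% against a certain 1-dependent series with autocorrelation $1/4$, at every sample size. The null series responsible for this satisfy all the mixing and moment assumptions of Rolla (2023).

For a small violation of size $\epsilon$ at a single lag, the required sample size is of order $\epsilon^{-2}\tau^{-1}$ under $H_3$. It is of order $\epsilon^{-2}\tau^{-1/2}$ under $H_7$, and $\epsilon^{-2}\log(1/\tau)$ under the MDH.

### Bootstrap Procedure

Let $\mathcal F$ be a fixed finite collection of nonempty lag sets with weights $w_F>0$. In this subsection $d$ is the largest size of a member of $\mathcal F$. Define
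$$T_n=n\sum_{F\in\mathcal F}w_F\,\widehat{MDD}{}_F^2,\qquad T_n^*=n\sum_{F\in\mathcal F}w_F\Big\|\frac1N\sum_tW_t(X_t-\bar X)\big(\Phi(X_{t-F})-\bar\Phi\big)\Big\|^2.$$
Here $N$ and the averages are those attached to $F$, and the $W_t$ are i.i.d. standard normal and independent of the data. Single lags give, up to negligible factors, the statistic of Rolla (2023) with a fixed bandwidth and a compactly supported kernel.

The wild bootstrap is *consistent* if the Lévy distance between the law of $T_n$ and the conditional law of $T_n^*$ tends to zero in probability.

**Theorem 5.** *(a) The wild bootstrap is consistent for every bounded, stationary, strongly mixing series satisfying $H_k$ if and only if $k\ge4d+3$. For $k\le4d+2$ it fails for a binary $\beta$-mixing series.*

*(b) It is consistent for every bounded, stationary, ergodic series satisfying $H_k$ if and only if $k=\infty$.*

## 4 Examples

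For a set $S$ of positive integers, the finite subsets of $S$ give the hypothesis $E(X_t\mid X_{t-j},\,j\in S)=\mu$.

**Multi-step and seasonal hypotheses.** Let $S=\{s,s+1,\dots\}$ or $S=\{s,2s,\dots\}$. Every return set contains all positive multiples of some integer, so (6) gives $\delta_n\asymp1/n$. These hypotheses are testable at the rate $n^{-1/2}$.

**Odd lags.** If $S$ consists of the odd numbers, then $R_{\{1\}}$ is empty, because $h$ and $h+1$ cannot both be odd. Unpredictability from the even lags is testable, and unpredictability from the odd lags is not.

**Arbitrary return sets.** Given $R\subset\{2,3,\dots\}$, let $\mathcal S$ consist of the subsets of $\{1\}$ and of the sets $\{1,h,h+1\}$, $h\in R$. Then $R_{\{1\}}=R$. The van der Corput condition in Theorem 1 therefore arises in full generality.

**Every exponent occurs.** For a set $I$ of nonnegative integers, let $D(I)$ be the set of nonnegative integers whose nonzero binary digits have positions in $I$. Take $I$ infinite, and let $S$ be the set of positive differences of $D(I)$. We claim that, for every nonempty finite $F\subset S$ and $n=2^L$,
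$$\delta_n(R_F)\asymp2^{-|I\cap[0,L)|}.$$

For the upper bound, choose $i_0$ such that the elements of $F$ are differences of $D(I\cap[0,i_0))$. All positive differences of $D(I\cap[i_0,L))$ then lie in $R_F\cap[1,n]$, and (6) applies.

For the lower bound, let $D'=D([0,L)\setminus I)$. By uniqueness of binary expansions, the differences of $D'$ avoid $S$, which contains $R_F$. The moving average $|D'|^{-1/2}\sum_{j\in D'}\varepsilon_{t-j}$ is therefore uncorrelated at the lags in $R_F$. Its mean over $n$ consecutive times has at most $2n$ coefficients, which sum to $|D'|^{1/2}$. The variance of this mean is at least $|D'|/(2n)$, and Lemma 6 gives the claim.

Taking $I=\{\lfloor i/(2\lambda)\rfloor:i\ge0\}$ gives a testable hypothesis with minimax rate $n^{-\lambda}$, for any $\lambda\in(0,1/2]$.

## Conclusions

We have classified the lag hypotheses that can be tested under stationarity, ergodicity and finite variance, and have found their optimal detection rates against the alternatives (9). The martingale structure of the null is what allows a test to do without a mixing rate. A pairwise statistic remains useful in that setting, but its critical values rest on a null of higher order. In the absence of a mixing rate, a rejection is evidence against that stronger null and need not contradict (2).

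The results have three limits. The impossibility in Theorems 1 and 2 disappears for bounded series with summable mixing coefficients, by Lemma 8, although that of Theorem 4(a) remains unless the sum has a known bound. The lower bound for general families in Theorem 3 uses nonstationary alternatives. Theorem 5 does not cover a bandwidth that grows with the sample.

## Technical Appendix

Apart from textbook results, we use four facts.

*Fact 1* (Bradley, 2005, Section 5). The coefficient $\beta(j)$ of countably many independent sequences, taken jointly, is at most the sum of their coefficients $\beta(j)$.

*Fact 2* (O'Donnell, 2014, Theorem 9.22). A multilinear polynomial $p$ of degree at most $r$ in independent fair signs satisfies $\|p\|_2\le e^r\|p\|_1$.

*Fact 3* (Denker, 1986). Let $S_n$ be the partial sums of a centered, strictly stationary, strongly mixing sequence, with finite variances $\sigma_n^2\to\infty$. If $S_n^2/\sigma_n^2$ is uniformly integrable, then $S_n/\sigma_n\Rightarrow N(0,1)$.

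*Fact 4* (Bradley, 1989, 2007). There is a nondegenerate, strictly stationary, finite-valued, $\beta$-mixing sequence, any three terms of which are independent, for which the central limit theorem fails.

With $Y_t=(X_t-\mu)\Phi(X_{t-F})$, definition (7) becomes
$$\widehat{MDD}_F=\|\bar Y-(\bar X-\mu)\bar\Phi\|,\qquad\text{where }\|\Phi(z)\|^2=2|z|.\tag{10}$$

On $\{\pm1\}^F$ we expand $\Phi(z)=\sum_{B\subset F}\chi_B(z)u_B$, where $\chi_B(z)=\prod_{j\in B}z_j$ and $u_B=2^{-d}\sum_z\chi_B(z)\Phi(z)$. For nonempty $B$, the vectors $u_B$ are nonzero by linear independence of exponentials. They are also orthogonal, because $\langle\Phi(z),\Phi(z')\rangle$ depends only on the coordinatewise product of $z$ and $z'$.

### Proofs

**Lemma 6.** *Let $\{Y_t\}$ be a stationary, square integrable sequence in a real Hilbert space, with $E\langle Y_t,Y_{t-h}\rangle=0$ for $h\in R$. If $n/2\le N\le n$, then*
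$$E\Big\|\frac1N\sum_{t=1}^NY_t\Big\|^2\le C_0\,\delta_n(R)\,E\|Y_0\|^2$$
*for an absolute constant $C_0$.*

*Proof.* Normalize so that $E\|Y_0\|^2=1$. By Herglotz's theorem, $E\langle Y_t,Y_{t-h}\rangle=\hat\nu(h)$ for a probability measure $\nu$. Put $w(\omega)=(1+n|\omega|)^{-2}$, where $|\omega|$ is the distance to zero on the circle, and let $I=\int w\,d\nu$. The left side equals $\int|N^{-1}\sum_te^{it\omega}|^2d\nu$. The integrand is at most $\min\{1,\pi^2/(N\omega)^2\}$, so the integral is at most an absolute constant times $I$.

Let $K=w/\int w\,d\omega$. Since $\int w\,d\omega\le2/n$ and $w(\omega-\omega')\ge w(\omega)w(\omega')$, we have $K*\nu\ge nIw/2$.

Let $K_n$ be the Fejér density, whose Fourier coefficients are $(1-|h|/n)_+$. The de la Vallée Poussin kernel $\mathcal V=2K_{2n}-K_n$ has Fourier coefficients equal to one for $|h|\le n$. It satisfies $|\mathcal V|\le C_1nw$ for an absolute constant $C_1$.

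Put $c=I/(2C_1)$, so that $K*\nu-c\mathcal V\ge0$. Add to this density an atom of mass $c$ at zero. The resulting measure has Fourier coefficients $\hat K(h)\hat\nu(h)$ for $|h|\le n$. It is therefore a probability measure allowed in (5), and $c\le\delta_n(R)$. ∎

The next proof follows Rio (2009) and counts the lags that the argument uses.

**Lemma 7.** *Let $\{X_t\}$ be bounded and satisfy $H_k$. Let $Y_t=(X_t-\mu)\Psi_t$, where $\Psi_t$ is a finite sum of bounded Hilbert-valued functions, each depending on at most $d$ of the variables $X_s$, $s<t$. If $\|Y_t\|\le b$ and the integer $m\ge1$ satisfies $2m(d+1)-1\le k$, then*
$$E\|Y_1+\dots+Y_N\|^{2m}\le\{(2m-1)Nb^2\}^m.$$

*Proof.* Let $S=Y_1+\dots+Y_{t-1}$ and $f(s)=E\|S+sY_t\|^{2m}$. Then
$$f'(0)=2mE\big[\|S\|^{2m-2}\langle S,Y_t\rangle\big].$$
After expansion, each term is $X_t-\mu$ times a function of at most $d+(2m-1)(d+1)\le k$ earlier variables. Hence $f'(0)=0$.

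Differentiation and Hölder's inequality give $f''\le2m(2m-1)b^2f^{1-1/m}$. For $c>0$, the function $(f+c)^{1/m}$ thus has derivative zero at $0$ and second derivative at most $2(2m-1)b^2$. Letting $c\to0$ gives
$$f(1)^{1/m}\le f(0)^{1/m}+(2m-1)b^2.$$
Sum this inequality over $t$. ∎

**Lemma 8.** *For a law in $\mathcal A_n(0)$, let $\Delta$ be the left side of (9). Then $E|\widehat{MDD}_F-\Delta|\le C/\sqrt n$. In particular, $P(\widehat{MDD}_F\le\epsilon/2)\le C/(\epsilon\sqrt n)$ throughout $\mathcal A_n(\epsilon)$.*

*Proof.* For each $v$, we have $|Y_t(v)|\le C\min(1,|v|)$. The covariance inequality for bounded strongly mixing variables, applied to real and imaginary parts, gives
$$E|\bar Y(v)-E\bar Y(v)|^2\le C\min(1,|v|^2)/n.$$
This bound is integrable for $dv/|v|^{d+1}$, so $E\|\bar Y-E\bar Y\|^2\le C/n$. Likewise $E(\bar X-\mu)^2\le C/n$. Now use (10), the identity $\Delta=\|E\bar Y\|$, and Markov's inequality. ∎

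Call a stationary sequence $G$ in $[-1,1]$ *admissible* if $E(G_t\mid G_{t-h},\,h\in R_F)=0$. For empty $R_F$ this means $EG_t=0$. If $\xi$ is a centered stationary Gaussian sequence whose autocovariance vanishes on $R_F$, then $\tanh\xi$ is admissible. So is $\sum_ic_iG^{(i)}$, whenever the $G^{(i)}$ are independent and admissible and $\sum_i|c_i|\le1$.

**Lemma 9.** *Let $X$ be driven by $G$, and put $X_{t,B}=X_t\prod_{j\in B}X_{t-j}$.*

*(a) For $|B|\le d$, $E(X_{t,B}\mid G)$ equals $\kappa G_t$ if $B=F$ and zero otherwise. Hence $E(X_t\mid G)=0$ and $E[X_t\Phi(X_{t-F})\mid G]=\kappa G_tu_F$.*

*(b) If $G$ is admissible, then $X_t$ is independent of $X_{t-B}$ for every $B\in\mathcal S$.*

*(c) If $E\prod_{s\in T}G_s=0$ whenever $1\le|T|\le r$, then $X_t$ is independent of $X_{t-B}$ whenever $|B|\le(r+1)(d+1)-2$.*

*Proof.* Condition on $G$ and on the marks. The blocks $s-F_0$, for marked $s$, are disjoint. The signs in such a block have density $1+G_s\prod_{j\in F_0}x_{s-j}$ with respect to the uniform law. Different blocks are independent, and all remaining signs are independent and fair.

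It follows that the conditional mean of $X_{t,B}$ is zero unless
$$t-B_0=\bigcup_{s\in T}(s-F_0)\tag{11}$$
for a set $T$ of marked times. In that case the conditional mean is $\prod_{s\in T}G_s$. Moreover, $\max T=t$ and $|B|+1=|T|(d+1)$. This proves (a).

In case (b), suppose that (11) holds with $B\in\mathcal S$. Every other element $t-h$ of $T$ has $h>q$ and $F\cup(h+F_0)\subset B$, so $h\in R_F$. In case (c), (11) forces $|T|\le r$. In both cases $E\prod_{s\in T}G_s=0$.

Since $G$ is independent of the marks, we obtain $EX_{t,B}=0$. The same holds for every subset of $B$. The functions $\chi_{B'}$, $B'\subset B$, span all functions on $\{\pm1\}^B$, so $E(X_t\mid X_{t-B})=0$. For a binary variable this implies independence. ∎

Three further properties are immediate from (8). If $G$ is stationary and ergodic, so is $X$. The mixing coefficients satisfy $\beta_X(j+q)\le\beta_G(j)$. Finally, if $|G_t-G'_t|\le c$ for all $t$, using the same $\varepsilon_t,V_t,b_t$ in both series gives
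$$|E_G\phi_n-E_{G'}\phi_n|\le nc,\tag{12}$$
where $E_G$ denotes expectation for the series driven by $G$.

**Lemma 10.** *Let $\xi_t=aZ+\xi'_t$ for $1\le t\le N$, where $0<a\le1$, $E|\xi'_t|\le1$, and $Z$ is standard normal and independent of $\xi'$. Then, for all real $x$ and all $u,L>0$,*
$$P\Big(\Big|\frac1N\sum_t\tanh\xi_t-x\Big|\le ua\Big)\le\frac2L+ue^{4L}.$$
*In particular, the probability tends to zero as $u\to0$, uniformly in all other quantities.*

*Proof.* Outside an event of probability $2/L$, both $|Z|$ and $N^{-1}\sum_t|\xi'_t|$ are at most $L$. Fix such a $\xi'$, and let $f(z)=N^{-1}\sum_t\tanh(az+\xi'_t)$. Since $\tanh'(y)\ge e^{-2|y|}$, Jensen's inequality gives $f'\ge ae^{-4L}$ on $[-L,L]$. The points of $[-L,L]$ at which $|f-x|\le ua$ therefore form an interval of length at most $2ue^{4L}$. The density of $Z$ is below $1/2$. ∎

*Proof of Theorem 1.* (a) Suppose that $H(\mathcal S)$ holds. We show that
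$$E\,\widehat{MDD}_F\le C(EX_t^2)^{3/4}\delta_n^{1/4}.\tag{13}$$
By homogeneity we may take $EX_t^2=1$. Lemma 6 applies with $R=R_F$ to every square integrable score $(X_t-\mu)\Psi(X_{t-F})$. The choice $\Psi=1$ and the Cauchy–Schwarz inequality give
$$E\big[|\bar X-\mu|\,\|\bar\Phi\|\big]\le C\sqrt{\delta_n}.\tag{14}$$

Let $Y'_t=Y_t1\{|X_{t-F}|\le L\}$. Lemma 6 gives $E\|\bar Y'\|\le C\sqrt{L\delta_n}$. The Cauchy–Schwarz inequality gives $E\|Y_t-Y'_t\|\le\sqrt{2d/L}$. Taking $L=\delta_n^{-1/2}$ and using (10) proves (13). The rejection probability is therefore $O(\delta_n^{1/20})$.

Under Assumptions 1 and 2, the ergodic theorem in Hilbert space gives $\widehat{MDD}_F\to MDD_F$ almost surely. Since the threshold tends to zero, the test is consistent when $MDD_F>0$.

(b) There is a symmetric probability measure $\nu$ with $\hat\nu=0$ on $R_F$ and $a^2=\nu(\{0\})>0$. Let $\xi$ be a centered Gaussian sequence with autocovariance $\hat\nu$, and put $U=\tanh\xi$. We can write $\xi_t=aZ+\xi'_t$ as in Lemma 10. By that lemma, the almost sure limit of the averages of $U$ has no atom at zero. Hence almost every ergodic component of $U$ has nonzero mean.

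Let $U^M=\tanh\xi^M$, where $\xi^M$ is centered Gaussian with autocovariance $\hat\nu(h)(1-|h|/M)_+$. The sequence $U^M$ is admissible and finitely dependent. Its finite-dimensional laws converge to those of $U$ as $M\to\infty$.

We construct admissible, finitely dependent sequences $G^i$ and integers $n_i$, starting from $G^0=0$ and $n_0=1$. At stage $i$, put $c_i=2^{-i}/n_{i-1}$ and take $U$ and $U^M$ independent of the earlier stages.

For almost every ergodic component $U'$ of $U$, the sequence $G^{i-1}+c_iU'$ has nonzero mean. It is ergodic, because the product of a mixing system and an ergodic one is ergodic. By Lemma 9(a), it drives an ergodic $F$-alternative. Consistency and dominated convergence give an integer $n_i>n_{i-1}$ with
$$E_{G^{i-1}+c_iU}\,\phi_{n_i}>1-2^{-i}.$$
The conditional rejection probability is continuous in the first $n_i$ terms of the driving sequence. So for large $M$ the same inequality holds for $G^i=G^{i-1}+c_iU^M$, which completes stage $i$.

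The limit $G=\lim_iG^i$ is admissible. It is ergodic, being a function of countably many independent finitely dependent sequences. Lemma 9(b) shows that it drives a series with the required independence. Finally, $|G_t-G^i_t|\le2^{-i}/n_i$, so (12) gives $E_G\phi_{n_i}>1-2^{1-i}$.

(c) We repeat the construction with different building blocks. At stage $i$, put $p=2^{-i}$. Let $U$ be constant in time, equal to $p$ with probability $1-p$ and to $p-1$ with probability $p$. Let $U^M$ be the stationary Markov chain that, at each time, redraws its value from this law with probability $1/M$ and otherwise keeps it.

The chain has mean zero, so it is admissible. Its coefficients satisfy $\beta(j)\le2^{1-i}(1-1/M)^j$. Given either value of $U$, the sequence $G^{i-1}+c_iU$ drives an $F$-alternative that is geometrically $\beta$-mixing, by Fact 1. The induction therefore goes through. If $M_i$ is the value chosen at stage $i$, then
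$$\beta_G(j)\le\sum_i2^{1-i}(1-1/M_i)^j,$$
which tends to zero by dominated convergence. ∎

*Proof of Theorem 2.* Assume (i), and fix a nonempty $F\in\mathcal S$. Starting from $F^0=F$, choose $h_i\in R_{F^{i-1}}$ and put
$$F^i=F^{i-1}\cup(h_i+F^{i-1}_0)\in\mathcal S.$$
By induction, $F^i$ contains $h+F_0$ for every sum $h$ of a nonempty subset of $\{h_1,\dots,h_i\}$. Put $s_i=h_1+\dots+h_i$. For $0\le i<l$, the set
$$F\cup\bigcup_{j=i+1}^l(s_j-s_i+F_0)$$
is contained in $F^l$, and so belongs to $\mathcal S$. Thus $E(Y_{t-s_i}\mid Y_{t-s_{i+1}},\dots,Y_{t-s_l})=0$. Letting $l\to\infty$ proves (iv).

The same inclusion shows that all positive differences $s_j-s_i$ lie in $R_F$. By (6), $R_F$ is a van der Corput set.

Now list the nonempty members of $\mathcal S$ as $F_1,F_2,\dots$, and let $C_i$ be the constant in (13) for $F_i$. Choose $l_n\to\infty$ so slowly that $n\ge2\max F_i$ for $i\le l_n$ and
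$$\sum_{i\le l_n}C_i\,\delta_n(R_{F_i})^{1/20}\to0.$$
Reject if the test of Theorem 1(a) rejects for some $F_i$ with $i\le l_n$. Under the null, the rejection probability tends to zero by (13). Otherwise some $MDD_{F_i}$ is positive, and the test is consistent. This proves (ii).

Statement (ii) implies (iii), since $\beta$-mixing implies ergodicity. Statement (iii) implies (i) by Theorem 1(c).

It remains to show that (iv) implies (i). Suppose that $R_F$ is empty. Drive (8) by a stationary symmetric Markov chain on $\{\pm1\}$ with autocorrelation $2^{-|h|}$. The series satisfies $H(\mathcal S)$ by Lemma 9(b). By (11), however, $E[X_{t,F}X_{t-h,F}]=\kappa^22^{-h}>0$ for every $h>q$. So (iv) fails. ∎

*Proof of Theorem 3.* (a) Under the null, Hölder's inequality gives
$$E\|Y_t\|^2=2E\big[(X_t-\mu)^2|X_{t-F}|\big]\le C.$$
Lemma 6, (10) and (14) then give $E\,\widehat{MDD}_F\le C\sqrt{\delta_n}$. Markov's inequality gives the level. The statement about power follows from Lemma 8 and $\delta_n\ge1/(n+1)$.

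(b) For a given $n$, let $\nu$ be a symmetric maximizer in (5). Let $\xi^{(n)}$ be a centered Gaussian sequence with autocovariance $\hat\nu(h)(1-|h|/n)_+$. It is finitely dependent, and its autocovariance vanishes on all of $R_F$.

The function $(\hat\nu(h)-\delta_n)(1-|h|/n)_+$ is positive definite. Also, for real $x_1,\dots,x_n$, the Cauchy–Schwarz inequality gives
$$\sum_{s,t}x_sx_t\Big(1-\frac{|s-t|}n\Big)=\frac1n\sum_J\Big(\sum_{t\in J\cap[1,n]}x_t\Big)^2\ge\frac12\Big(\sum_tx_t\Big)^2.$$
Here $J$ runs over the $2n-1$ intervals of $n$ integers that meet $[1,n]$. The covariance matrix of $(\xi^{(n)}_t)_{1\le t\le n}$ therefore dominates the constant matrix with entries $\delta_n/2$. Hence this vector has the form in Lemma 10, with $a^2=\delta_n/2$.

Choose $n_1<n_2<\cdots$ with $\epsilon_{n_i}\le4^{-i}\sqrt{\delta_{n_i}}$. With independent summands, put
$$G=\sum_{i\ge1}2^{-i}\tanh\xi^{(n_i)}.$$
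This sequence is admissible and ergodic. Let $P$ be the law of the series that it drives.

Given $G$, the series is $q$-dependent and has mean zero. By Lemma 9(a), its conditional law belongs to $\mathcal A_n(\epsilon_n)$ whenever $\kappa\|u_F\|\,|\bar G|\ge\epsilon_n$. At $n=n_i$, condition on all summands except the $i$th and apply Lemma 10 with $u=C2^{-i}$. The probability of this event then tends to one. Hence every test satisfies
$$E_P\phi_{n_i}\ge\inf_{Q\in\mathcal A_{n_i}(\epsilon_{n_i})}E_Q\phi_{n_i}-o(1).\qquad∎$$

**Lemma 11.** *Let $m\ge1$ be an integer, let $\theta\in[0,1]$, and put $x=n\theta^2$ and $M=\{e^3\max(1,x/m)\}^m$. There is a stationary, finitely dependent sequence $G$ in $[-1,1]$ such that $E\prod_{s\in T}G_s=0$ for $1\le|T|\le2m+1$ and*
$$P(G_1=\dots=G_n=\theta)\ge\frac1{4eM}.$$

*Proof.* Give $\{\pm1\}^{2n}$ the uniform law, and let $p$ be a multilinear polynomial on it of degree at most $2m$. We have
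$$\sum_{j\le2m}\binom{2n}j\theta^{2j}\le\sum_{j\le2m}\frac{(2x)^j}{j!}\le\max(1,x/m)^{2m}e^{2m}.$$
The Cauchy–Schwarz inequality for the coefficients of $p$, together with Fact 2, therefore gives $|p(\theta,\dots,\theta)|\le M\|p\|_1$. By the Hahn–Banach theorem, there is a function $f$ with $|f|\le M$ and $E[fp]=p(\theta,\dots,\theta)$ for all such $p$.

Give the cube the density $1-f/M$, and add mass $1/M$ at $(\theta,\dots,\theta)$. The result is a probability law on $[-1,1]^{2n}$ whose multilinear moments of degrees $1,\dots,2m$ vanish. Multiply a vector with this law by an independent fair sign, and call the product $U$. The moments of degree $2m+1$ now vanish too, and $U=(\theta,\dots,\theta)$ with probability at least $1/(2M)$.

Generate new marked times as in Section 2, with $2n-1$ in place of $q$. After each marked time $s$, place an independent copy of $U$ on $s+1,\dots,s+2n$. Put $G_t=0$ elsewhere. The moment conditions hold conditionally on the marks. A copy covers $[1,n]$ if some $s\in[-n,0]$ is marked. These $n+1$ events are disjoint, so their union has probability at least $1/(2e)$. ∎

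*Proof of Theorem 4.* (a) For $h>q$, the set $F\cup(h+F_0)$ has $2d+1$ elements, so $R_F$ is empty. Consider the centered law with mass $1/(1+\theta)$ at $\theta$ and the remaining mass at $-1$. Let $G$ redraw its value from this law with probability $1/M$ at each time.

The driven series satisfies $H_k$ and is geometrically $\beta$-mixing. On the event $G_1=\dots=G_n=\theta$, the sample has law $Q_\theta$. Thus
$$\tau\ge\frac{(1-1/M)^n}{1+\theta}\,E_{Q_\theta}\phi_n.$$
Let $M\to\infty$.

(b) Let $m$ attain the minimum in $\Lambda$. Apply Lemma 7 to $Y_t$ and to $X_t-\mu$. With (10), this gives $E\,\widehat{MDD}{}_F^{2m}\le(C^2m/n)^m$. Markov's inequality gives the level. Since $\Lambda\ge1$, Lemma 8 gives the power after enlarging $C$.

(c) Put $\ell=\log(1/\tau)$, $m=\lfloor(k+1)/(2d+2)\rfloor$ and $x=n\theta^2$. The assumption on $\theta$ gives $x\le e^{-7}\Lambda/2$.

Suppose first that $m\ge\ell/7$, which includes $k=\infty$. The integer $\lceil\ell/7\rceil\le\ell$ is allowed in the definition of $\Lambda$. Hence $\Lambda\le e^7\ell$ and $x\le\ell/2$. The law $Q_0$ is i.i.d., and it differs from $Q_\theta$ on the sample only through $\eta_1,\dots,\eta_n$. The likelihood ratio of these signs has second moment $(1+\theta^2)^n$. By the Cauchy–Schwarz inequality,
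$$E_{Q_\theta}\phi_n\le\sqrt{\tau e^x}\le\tau^{1/4}\le\tfrac12.$$

Suppose next that $m<\ell/7$. Then $y=\tau^{-1/m}>e^7$ and $x\le e^{-7}my$. Take $G$ from Lemma 11. Since $k+1<(2m+2)(d+1)$, Lemma 9(c) shows that the driven series satisfies $H_k$. It is also finitely dependent. Therefore
$$E_{Q_\theta}\phi_n\le4eM\tau=4e\Big\{e^3\max\Big(\frac1y,\frac x{my}\Big)\Big\}^m\le4e^{-3}<\tfrac12.\qquad∎$$

For the last theorem we need sign-symmetric versions of known counterexamples. Part (b) of the next lemma uses the parity device of Bradley and Pruss (2009).

**Lemma 12.** *In each of the following cases there is a stationary sequence $G$ in $[-1,1]$, with the same law as $-G$, such that $n^{-1/2}\sum_{t=1}^nG_t$ does not converge in law to $N(0,EG_0^2)$.*

*(a) $G$ is $\beta$-mixing and any three of its terms are independent.*

*(b) $G$ is ergodic and any $r$ of its terms are independent, for a prescribed $r\ge3$.*

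*Proof.* (a) Center the sequence of Fact 4 and scale it into $[-1,1]$. Take independent copies $G'$ and $G''$, and put $G=(G'-G'')/2$. Suppose that $G$ obeyed the central limit theorem. By Cramér's decomposition theorem, every subsequential limit of $n^{-1/2}\sum_tG'_t$ would be normal with variance $E(G'_0)^2$. Its mean would be zero, because the second moments are bounded. This contradicts Fact 4.

(b) Let $\mathcal C$ be the set of stationary, sign-symmetric, $r$-wise independent laws on $\{\pm1\}^{\mathbb Z}$. It is compact and metrizable in the weak topology, and its ergodic members form a $G_\delta$ set.

The ergodic members are also dense. Given $P\in\mathcal C$, cut time at independent Bernoulli points of small intensity, and fill the pieces with independent copies from $P$. The resulting law lies in $\mathcal C$ and is close to $P$. It is ergodic because it is a factor of an i.i.d. sequence.

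Fix an even $L>r$. For $P\in\mathcal C$ and odd integers $b,M$, define a law $P_{b,M}$ in three steps:

1. A segment consists of $M$ independent blocks of length $b$ drawn from $P$.
2. A group consists of $L$ independent segments, conditioned on the product of the signs of their sums being one.
3. Independent groups are concatenated, and the sequence is shifted by an amount uniform over the length of a group.

The sign of a segment sum is fair, so any $L-1$ segments of a group remain independent with unchanged laws. Since $L$ is even, sign symmetry is preserved. Thus $P_{b,M}\in\mathcal C$. Moreover, $P_{b,M}\to P$ as $b\to\infty$, uniformly in $M$.

Take $n=2LMb$ and let $M\to\infty$. A block sum has variance $b$. By Donsker's theorem, $n^{-1/2}\sum_{t=1}^nG_t$ converges in law under $P_{b,M}$ to
$$\zeta=(2L)^{-1/2}\{\mathbb B(U+2L)-\mathbb B(U)\}.$$
Here $U$ is uniform on $[0,L]$ and independent of $\mathbb B$. The law of $\mathbb B$ is Wiener measure on $[0,3L]$ weighted by
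$$\prod_{i=0}^2\Big(1+\prod_{l=1}^L\operatorname{sign}\Delta_{iL+l}\Big),\qquad\Delta_l=\mathbb B(l)-\mathbb B(l-1).$$
The law of $\zeta$ depends on neither $P$ nor $b$.

To compute $E\zeta^L$, condition on $U$ and expand the weight. The constant term gives the standard normal moment. Terms containing two or more groups vanish, because a monomial of degree $L$ misses one of their unit intervals.

A single group contributes $(2L)^{-L/2}L!\prod_lE[\Delta'_l\operatorname{sign}\Delta_l]$, where $\Delta'_l$ is the part of $\Delta_l$ accumulated within $[U,U+2L]$. Each factor is nonnegative, and all factors are positive for the middle group. So $\zeta$ is not standard normal. Let $2c>0$ be its Lévy distance from $N(0,1)$.

Let $O_j$ be the set of laws in $\mathcal C$ for which some normalized sum with $n\ge j$ is at Lévy distance more than $c$ from $N(0,1)$. Each $O_j$ is open, and we have just shown that it is dense. By Baire's theorem, $\bigcap_jO_j$ contains an ergodic law. ∎

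*Proof of Theorem 5.* Consider first any bounded, stationary, ergodic series that satisfies $H_{2d+1}$. In the direct sum of the Hilbert spaces, put
$$Y_t=\Big(\sqrt{w_F}\,(X_t-\mu)\{\Phi(X_{t-F})-E\Phi(X_{t-F})\}\Big)_{F\in\mathcal F}.$$
Let $\Sigma$ be the covariance operator of $Y_0$, and let $\mathcal N$ be a centered Gaussian element with covariance $\Sigma$. We have $\sqrt n(\bar X-\mu)=O_P(1)$, and $\bar\Phi$ converges to its mean. Every linear functional of $Y_t$ is serially uncorrelated. Hence
$$T_n=\Big\|n^{-1/2}\sum_{t=1}^nY_t\Big\|^2+o_P(1).\tag{15}$$

Given the data, $T_n^*$ is the squared norm of a centered Gaussian element. By the ergodic theorem, its covariance converges almost surely to $\Sigma$ in trace norm. The bootstrap law therefore converges to that of $\|\mathcal N\|^2$.

*Sufficiency.* For an orthogonal projection $\Pi$ of finite rank,
$$E\Big\|(I-\Pi)n^{-1/2}\sum_tY_t\Big\|^2=E\|(I-\Pi)Y_0\|^2,$$
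and the right side can be made arbitrarily small. It is thus enough to prove the central limit theorem for each $y_t=\langle Y_t,u\rangle$ with positive variance.

If $k=\infty$, the $y_t$ are stationary ergodic martingale differences with finite variance, and the theorem of Billingsley (1961) applies. If $k\ge4d+3$, Lemma 7 gives $E(\sum_{t=1}^ny_t)^4=O(n^2)$, while the variance is $nEy_0^2$. Under strong mixing, Fact 3 applies.

*Necessity.* Choose $F\in\mathcal F$ with $|F|=d$, and drive (8) by a sequence $G$ from Lemma 12. For part (a), take $r=3$. For part (b), take $r\ge3$ with $k\le(r+1)(d+1)-2$. By Lemma 9(c), the series satisfies $H_{4d+2}$ in both cases, and $H_k$ in the second. It is $\beta$-mixing in the first case and ergodic in the second.

Let $B$ range over the nonempty subsets of members of $\mathcal F$, and put $U_{n,B}=n^{-1/2}\sum_{t=1}^nX_{t,B}$. Any $2d+2$ terms of the series are independent fair signs, so the variables $X_{t,B}$ are orthonormal. By (15) and the orthogonal expansion of $\Phi$,
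$$T_n=\sum_B\lambda_BU_{n,B}^2+o_P(1)$$
with constants $\lambda_B>0$. The bootstrap limit is $\sum_B\lambda_BZ_B^2$, where the $Z_B$ are independent standard normal variables.

Given $G$, the vectors $(X_{t,B})_B$ are bounded and have a fixed finite range of dependence. By Lemma 9(a), their conditional mean is $\kappa G_te_F$, where $e_F$ is the coordinate vector of $F$. By the ergodic theorem, the conditional covariance matrix of $(U_{n,B})_B$ converges almost surely and boundedly to a constant.

Put $v=EG_0^2$. The $G_t$ are uncorrelated, so the law of total covariance identifies this constant as $I-\kappa^2v\,e_Fe_F^{\top}$. The central limit theorem for bounded finitely dependent variables then applies conditionally on $G$.

By tightness and Lemma 12, there is a subsequence along which $n^{-1/2}\sum_tG_t\Rightarrow\zeta$, where $\zeta$ is symmetric and is not $N(0,v)$. Along this subsequence,
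$$T_n\Rightarrow\sum_{B\ne F}\lambda_BZ_B^2+\lambda_F\big(\sqrt{1-\kappa^2v}\,Z_F+\kappa\zeta\big)^2,$$
with $\zeta$ independent of the $Z_B$.

Suppose that this law were the bootstrap limit. Dividing Laplace transforms would show that the last square is $\chi^2_1$. By symmetry, $\sqrt{1-\kappa^2v}\,Z_F+\kappa\zeta$ would be standard normal. Dividing characteristic functions would then give $\zeta\sim N(0,v)$, a contradiction. The bootstrap is therefore inconsistent. ∎
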